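# KY FAN HEMICONTINUOUS MONOTONE REGULARIZING OPERATORS ON $L^p$: THE SHARP RANGE $4/3\le p\le 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality mapping of $L^p(0,1)$, which is the usual regularizing operator of the Browder–Tikhonov method, is not Ky Fan hemicontinuous for $p\ne2$. We ask whether another monotone operator can replace it. Let $1<p<\infty$, let $X$ be $L^p$, $W^{1,p}$ or $W_0^{1,p}$ over a nonempty open subset of $\mathbb R^d$, and let $K\subset X$ be closed and convex with nonempty interior. We prove that a monotone Ky Fan hemicontinuous operator $K\to X^*$ of class $(S_+)$ exists if and only if $4/3\le p\le4$. For $K=X$, the same holds with coercivity in place of $(S_+)$. In this range we construct a weakly sequentially continuous operator that satisfies the standard monotonicity and continuity estimates of the duality mapping. For $\ell_p(\ell_q)$, $1<p,q<\infty$, the exact condition is $p\le2q$ and $p'\le2q'$. For $4<p<\infty$, a closed subspace of $L^p(0,1)$ carries a monotone Ky Fan hemicontinuous operator of class $(S_+)$ if and only if it embeds into $\ell_p\oplus\ell_2$.

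**Keywords.** Ky Fan hemicontinuity; Monotone operators; Tikhonov regularization; Weak continuity.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $X$. Given a bifunction $\Phi:K\times K\to\mathbb R$ vanishing on the diagonal, the equilibrium problem [1, 2] asks for a point $\bar x\in K$ with
$$\Phi(\bar x,y)\ge0\quad\text{for all }y\in K. \tag{1.1}$$
Tikhonov regularization replaces $\Phi$ by $\Phi+\varepsilon\Psi$. In the form that goes back to Browder [3], the regularizing term comes from an operator,
$$\Psi(x,y)=\langle Tx,y-x\rangle, \tag{1.2}$$
and $T$ is usually a duality mapping. The useful properties of $T$ are monotonicity, coercivity and the condition $(S_+)$, which turns weak convergence into strong convergence.

Chadli [4, Theorem 3.5] proved a convergence theorem for this procedure in which the two bifunctions satisfy different hypotheses. While $\Phi$ may be merely pseudomonotone in the sense of Brézis, $\Psi$ is required to be Ky Fan hemicontinuous, that is, weakly upper semicontinuous in its first argument. For operators this property was studied by Maugeri and Raciti [5].

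The standard duality mappings of Hilbert spaces and of $\ell_p$ are Ky Fan hemicontinuous, but the situation in function spaces is different. A Ky Fan hemicontinuous operator on a reflexive space that is bounded on bounded sets must be weakly sequentially continuous. Opial [6] showed that no duality mapping of $L^p(0,1)$, $p\neq2$, has this continuity. Renorming does not help: a weakly continuous duality mapping implies Kalton's property $(M)$, which no equivalent norm on these spaces has [7]. Steck [8] showed that the $3$-Laplacian on $W_0^{1,3}(0,1)$ is not Ky Fan hemicontinuous, and Bogdan [9] studied the same question for the gradient of a Hilbert norm.

These results concern particular operators, all of them gradients. We ask whether $L^p$ carries *any* monotone Ky Fan hemicontinuous operator that is coercive or of class $(S_+)$. One might expect the answer to be "only for $p=2$". We show in Theorem 3.3 that such an operator exists exactly when
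$$\tfrac43\le p\le4 .$$
The same interval is obtained for Sobolev spaces and, in the case of $(S_+)$, for operators defined only on a closed convex set with nonempty interior. The nonexistence result assumes no growth condition, homogeneity or differentiability. We also settle the question for $\ell_p(\ell_q)$ and for all closed subspaces of $L^p$ with $p>4$.

Our operator is obtained by writing $\|x\|^p$, for the Haar square function norm, as a telescoping sum and dividing each increment by the corresponding coefficient of $x$. This is the discrete gradient formula of Itoh and Abe [10], and related weights built from partial square functions appear in Garsia's proofs of martingale inequalities [11]. The new point is that this operator is monotone for $4/3\le p\le4$, which we derive from an identity of Hardy type. For nonexistence, we stabilize an arbitrary operator by Ramsey's theorem, in the manner of Brunel and Sucheston [12]. We then test monotonicity on a vector and its shift, as one does with time shifts in monotone evolution equations.

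The results concern regularizing terms of the form (1.2). General bifunctions behave differently, since $\Psi(x,y)=\|y\|^p-\|x\|^p$ is monotone and Ky Fan hemicontinuous for every $p$.

## 2. Preliminaries

All spaces are real. Unless stated otherwise, $1<p,q<\infty$, and $p',q'$ are the conjugate exponents. We write $\rightharpoonup$ for weak convergence and $B_r(x)$ for a closed ball. In a sequence space, $e_j$ is the $j$-th unit vector, $P_j$ is the projection onto the first $j$ coordinates, and $P_0=0$. The space $\ell_p(\ell_q)$ is the $\ell_p$-sum of countably many copies $Y_1,Y_2,\dots$ of $\ell_q$, which we call its *blocks*. An *embedding* is a linear isomorphism onto a closed subspace.

**Definition 2.1.** An operator $T:K\to X^*$ is said to be

(i) *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y\in K$;

(ii) *Ky Fan hemicontinuous* if $x_k\rightharpoonup x$ in $K$ implies $\limsup\langle Tx_k,y-x_k\rangle\le\langle Tx,y-x\rangle$ for all $y\in K$;

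(iii) *of class $(S_+)$* if $x_k\rightharpoonup x$ in $K$ and $\limsup\langle Tx_k,x_k-x\rangle\le0$ imply $x_k\to x$;

(iv) *coercive*, when $K=X$, if $\langle Tx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Definition 2.2.** An operator $T:X\to X^*$ satisfies the *$p$-duality estimates* if $T0=0$ and there are $c,C>0$ such that, for all $x\ne y$,
$$\langle Tx-Ty,x-y\rangle\ge c\|x-y\|^p,\qquad \|Tx-Ty\|\le C(\|x\|+\|y\|)^{p-2}\|x-y\|$$
when $p\ge2$, and
$$\langle Tx-Ty,x-y\rangle\ge c(\|x\|+\|y\|)^{p-2}\|x-y\|^2,\qquad \|Tx-Ty\|\le C\|x-y\|^{p-1}$$
when $p<2$.

These are the familiar estimates for the mapping $x\mapsto|x|^{p-2}x$ on $L^p$. They imply that $T$ is strictly monotone, coercive and of class $(S_+)$.

**Definition 2.3.** The pair $(p,q)$ is *admissible* if $p\le2q$ and $p'\le2q'$, or equivalently if $2q/(q+1)\le p\le2q$.

Thus $(p,2)$ is admissible exactly when $4/3\le p\le4$.

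**Remark 2.1.** (a) Let $T$ be Ky Fan hemicontinuous, let $x_k\rightharpoonup x$ in $K$, and suppose that $x\pm w\in K$. Taking $y=x\pm w$ in the definition gives
$$\limsup_{k}\Big(|\langle Tx_k-Tx,w\rangle|-\langle Tx_k,x_k-x\rangle\Big)\le0. \tag{2.1}$$
In particular, $T$ is demicontinuous (norm-to-weak\* continuous) at each interior point of $K$ near which it is bounded. If $K=X$ and $(Tx_k)$ is bounded, then scaling $w$ shows that $Tx_k\to Tx$ weak\*.

(b) Let $\iota:Y\to X$ be an embedding and $x_0\in K$. The operator $y\mapsto\iota^*T(x_0+\iota y)$ inherits each of the properties (i)–(iii). If $K=X$ and $x_0=0$, it also inherits coercivity, weak sequential continuity and the $p$-duality estimates. Adding a constant to $T$ preserves (i)–(iii).

We shall use the following known results.

**Lemma 2.1.**

(a) [13] *A monotone operator on a Banach space is bounded in a neighbourhood of each interior point of its domain.*

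(b) [14] *For every measure $\mu$, the space $L^p(\mu;\ell_q)$ is uniformly convex.*

(c) [15] *The Haar system $(h_j)$ is a basis of $L^p(0,1)$, and $\|\sum x_jh_j\|_{L^p}$ is equivalent to $\|(\sum x_j^2h_j^2)^{1/2}\|_{L^p}$.*

(d) [16] *For $2<p<\infty$, a closed subspace of $L^p(0,1)$ either embeds into $\ell_p\oplus\ell_2$ or contains an isomorphic copy of $\ell_p(\ell_2)$.*

## 3. Existence and Nonexistence of Regularizing Operators

We begin with an operator on $\ell_q$ that is homogeneous of degree $p-1$. For $x\in\ell_q$, set
$$(Dx)_j=\frac{\|P_jx\|_q^p-\|P_{j-1}x\|_q^p}{x_j}\ \text{ if }x_j\ne0,\qquad (Dx)_j=0\ \text{ if }x_j=0 .$$

**Lemma 3.1.** *The operator $D$ maps $\ell_q$ into $\ell_{q'}$ and has the following properties.*

(i) *$\langle Dx,x\rangle=\|x\|_q^p$ and $\|Dx\|_{q'}\le C\|x\|_q^{p-1}$, and $(Dx)_j$ is a continuous function of $x_1,\dots,x_j$.*

(ii) *If $(p,q)$ is admissible, then $D$ is monotone.*

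(iii) *If $q=2$ and $4/3\le p\le4$, then $D$ satisfies the $p$-duality estimates.*

*Proof.* Put $a=p/q-1$. Identify $x$ with the function on $(0,\infty)$ that equals $x_j$ on $(j-1,j]$. For $\eta\ge0$, define
$$(G_\eta x)(t)=\Big(\eta+\int_0^t|x|^q\Big)^a|x(t)|^{q-2}x(t),$$
with the value $0$ where $x(t)=0$. Then
$$(Dx)_j=\frac pq\int_{j-1}^jG_0x .$$

(i) The first identity is a telescoping sum. Since $aq'+1=(p-1)/(q-1)>0$, Hölder's inequality and the substitution $\sigma=\int_0^t|x|^q$ give
$$|(Dx)_j|^{q'}\le C\int_{j-1}^j|G_0x|^{q'}=C'\Big(\|P_jx\|_q^{(p-1)q'}-\|P_{j-1}x\|_q^{(p-1)q'}\Big).$$
Summing over $j$ gives the bound. The same inequality gives continuity at points with $x_j=0$, and continuity at other points is clear.

(ii) Since $DP_n=P_nD$, it is enough, here and in (iii), to consider $x,y\in\mathbb R^n$. By continuity we may assume that no coordinate of $y$ vanishes. Fix $\eta>0$, put $h=x-y$ and $z=y+\theta h$, and let
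$$\phi(\theta)=\int_0^n(G_\eta z)\,h,\qquad 0\le\theta\le1.$$
We have $|G_\eta x|\le|G_0x|+|G_1x|$ for $\eta\le1$, so dominated convergence gives
$$\langle Dx-Dy,x-y\rangle=\frac pq\lim_{\eta\to0}\big(\phi(1)-\phi(0)\big). \tag{3.1}$$

The function $\phi$ is continuous, and it is $C^1$ except at the finitely many $\theta$ for which $z$ has a zero coordinate. For any other $\theta$, put
$$s(t)=\eta+\int_0^t|z|^q,\qquad w=\frac hz,\qquad v(t)=\frac1{s(t)}\int_0^ts'w .$$
Differentiating in $\theta$, we obtain
$$\phi'(\theta)=\int_0^ns^as'\big[(q-1)w^2+qa\,vw\big]. \tag{3.2}$$
Since $v(0)=0$ and $v'=(s'/s)(w-v)$, for every real $b$ we have
$$\int_0^ns^bs'\big[2vw-(1-b)v^2\big]=s(n)^{b+1}v(n)^2\ge0. \tag{3.3}$$
Let $\kappa=(q-1+a)/2$. Subtracting $\kappa$ times (3.3), with $b=a$, from (3.2) and completing the square yields
$$\phi'(\theta)=\kappa\, s(n)^{a+1}v(n)^2+\int_0^ns^as'\Big[(q-1)\Big(w-\frac{1-a}2v\Big)^2+\frac{(1-a)\big(q-1+(q+1)a\big)}4v^2\Big]. \tag{3.4}$$
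Admissibility means exactly that $-(q-1)/(q+1)\le a\le1$. In that case every term of (3.4) is nonnegative, and (ii) follows from (3.1).

(iii) Now $q=2$, $2a=p-2$, $-1/3\le a\le1$ and $s'w^2=h^2$. Put $R=\|x\|_2+\|y\|_2$. We first prove the lower estimates.

- *Case 1: $a\ge0$.* Subtracting $a$ times (3.3), with $b=a$, from (3.2) gives
$$\phi'(\theta)\ge\int_0^ns^as'\big[w^2+a(1-a)v^2\big]\ge\int_0^ns^ah^2 .$$
Let $H(t)=\int_0^th^2$. Orthogonal projection onto the span of $h$ in $L^2(0,t)$ shows that $s(t)\ge(\theta-\theta_t)^2H(t)$ for a number $\theta_t$ independent of $\theta$. Moreover,
$$\int_0^1|\theta-\theta_t|^{2a}\,d\theta\ge\frac{2^{-2a}}{2a+1}\ge\frac1{12}.$$
Hence $\phi(1)-\phi(0)\ge\frac1{12}\int_0^nH^aH'$. By (3.1), $\langle Dx-Dy,h\rangle\ge\frac1{12}\|h\|_2^p$.

- *Case 2: $a<0$.* The bracket in (3.4) is nonnegative, $s^a\ge s(n)^a$, and $\kappa\ge2/9$. Expressing the boundary term by (3.3) with $b=0$, we get
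$$\phi'(\theta)\ge s(n)^a\int_0^ns'\big[w^2-2\lambda vw+\nu v^2\big],\qquad \lambda=\frac{1-a}2-\frac29,\quad \nu=\frac{1-a^2}2-\frac29 .$$
Here $0<\lambda\le4/9$ and $\nu\ge2/9$. The last bracket is therefore at least $(1-\lambda^2/\nu)w^2\ge w^2/9$. Since $s(n)\le\eta+R^2$, (3.1) gives $\langle Dx-Dy,h\rangle\ge\frac p{18}R^{p-2}\|h\|_2^2$.

For the upper estimates, note that $\|Dx-Dy\|_2\le\frac p2\|G_0x-G_0y\|_2$ and $\partial_\theta G_\eta z=s^a(h+2avz)$. By (3.3) with $b=0$ and the Cauchy–Schwarz inequality, $\|vz\|_2\le2\|h\|_2$. Hence
$$\|G_\eta x-G_\eta y\|_2\le5\max\{\eta^a,(\eta+R^2)^a\}\,\|h\|_2 .$$
If $a\ge0$, we let $\eta\to0$. If $a<0$, we also use
$$\|G_\eta x-G_0x\|_2^2\le\int_0^\infty\big(\sigma^a-(\sigma+\eta)^a\big)^2d\sigma=C\eta^{p-1}$$
and the same bound for $y$. The integral converges because $-1/2<a<0$. The choice $\eta=\|h\|_2^2$ then gives $\|Dx-Dy\|_2\le C\|h\|_2^{p-1}$. □

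We now apply $D$ pointwise. Let $(f_j)$ be a sequence of nonzero elements of a space $L^p(\mu)$, and let $E$ be the space of scalar sequences $x$ with
$$\|x\|_E=\Big\|\Big(\sum_j|x_jf_j|^q\Big)^{1/q}\Big\|_{L^p(\mu)}<\infty .$$
The map $Wx=(x_jf_j)_j$ is an isometry of $E$ onto a closed subspace of $L^p(\mu;\ell_q)$, so $E$ is uniformly convex. By dominated convergence, $(e_j)$ is a basis of $E$.

If $q=2$ and $(f_j)$ is the Haar system, then $E$ is isomorphic to $L^p(0,1)$. If $\mu$ is counting measure on $\mathbb N$ and $(f_j)$ lists the indicator of each singleton infinitely often, then $E=\ell_p(\ell_q)$.

**Theorem 3.1.** *The formula*
$$\langle Tx,e_j\rangle=\frac{\|P_jx\|_E^p-\|P_{j-1}x\|_E^p}{x_j},$$
*with the value $0$ when $x_j=0$, defines an operator $T:E\to E^*$ that is weakly sequentially continuous, Ky Fan hemicontinuous, coercive and of class $(S_+)$. If $(p,q)$ is admissible, then $T$ is monotone. If $q=2$ and $4/3\le p\le4$, then $T$ satisfies the $p$-duality estimates.*

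*Proof.* Define
$$\langle Tx,y\rangle=\int\langle D(Wx),Wy\rangle\,d\mu .$$
By Lemma 3.1(i) and Hölder's inequality, $\|Tx\|\le C\|x\|_E^{p-1}$ and $\langle Tx,x\rangle=\|x\|_E^p$. Thus $T$ is coercive. Taking $y=e_j$ gives the stated formula.

By Lemma 3.1(i) and dominated convergence, $\langle Tx,e_j\rangle$ is a continuous function of $x_1,\dots,x_j$. Since $T$ is bounded on bounded sets and $E$ is reflexive, $T$ is weakly sequentially continuous. Ky Fan hemicontinuity follows from
$$\langle Tx,y-x\rangle=\langle Tx,y\rangle-\|x\|_E^p .$$
If $x_k\rightharpoonup x$ and $\limsup\langle Tx_k,x_k-x\rangle\le0$, the same identity gives $\limsup\|x_k\|_E\le\|x\|_E$. Then $x_k\to x$ by uniform convexity.

The last two assertions follow by integrating the inequalities of Lemma 3.1 and applying Hölder's inequality. For the lower estimate with $p<2$, put $F=\|Wx-Wy\|_2$ and $R=\|Wx\|_2+\|Wy\|_2$, and use
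$$\int F^p\,d\mu\le\Big(\int_{\{R>0\}} F^2R^{p-2}\,d\mu\Big)^{p/2}\Big(\int R^p\,d\mu\Big)^{(2-p)/2}.\qquad\square$$

**Remark 3.1.** The sets $\{x:\langle Tx,y-x\rangle\ge c\}$ are bounded and weakly sequentially closed, hence weakly compact by the Eberlein–Šmulian theorem. So $T$ is Ky Fan hemicontinuous in the topological sense as well. The negative results below use only the sequential notion.

We turn to nonexistence. The next lemma shows that the restriction in Lemma 3.1(ii) applies to every operator of comparable growth that is nearly weakly continuous.

**Lemma 3.2.** *Suppose that $(p,q)$ is not admissible, and let $L\ge1$. There are $\Lambda>1$ and $\omega>0$, depending only on $p,q,L$, with the following property. On $S=\{u\in\ell_q:1\le\|u\|\le\Lambda\}$ there is no monotone demicontinuous operator $A:S\to\ell_{q'}$ such that*

(a) *$\langle Au,u\rangle\ge L^{-1}\|u\|^p$ and $\|Au\|\le L\|u\|^{p-1}$ for all $u\in S$;*

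(b) *$\limsup|\langle Au_k-Au,w\rangle|\le\omega\|w\|$ whenever $u_k,u\in S$, $u_k\rightharpoonup u$ and $w\in\ell_q$.*

*Proof.* An integer $N\ge2$, and then $\omega\in(0,1]$, will be fixed at the end. Put
$$\Gamma=(4L^2)^{1/(p-1)}+2L^2+1,\qquad\Lambda=\Gamma^N,\qquad\gamma_j=2-\frac{j-1}N\quad(1\le j\le N).$$
Constants $c,C>0$ depend only on $p,q,L$. The constants implicit in $O(\omega)$ may also depend on $N$. Suppose that $A$ exists.

*Step 1: a tree of vectors.* For increasing tuples of positive integers of length at most $N$, we define recursively
$$x(\emptyset)=0,\qquad x(\mathbf k,k)=x(\mathbf k)+\alpha(\mathbf k,k)e_k,\qquad\beta(\mathbf k,k)=\langle Ax(\mathbf k,k),e_k\rangle .$$
We choose the numbers $\alpha$ so that each tuple $\mathbf k$ of length $j\ge1$ satisfies $1\le\|x(\mathbf k)\|\le\Gamma^j$ and
$$\alpha(\mathbf k)=\gamma_j\ \text{ if }p>2q,\qquad\qquad\beta(\mathbf k)=L\gamma_j\ \text{ if }p'>2q'. \tag{3.5}$$
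Exactly one of these two cases occurs. In the first, the norm bounds are immediate.

In the second case we use the intermediate value theorem. By (a), $\langle A(te_k),e_k\rangle$ is at most $L$ for $t=1$ and at least $4L$ for $t=\Gamma$. This settles $j=1$. For $j\ge2$, let $x$ be the vector already attached to a tuple of length $j-1$, let $k$ exceed the entries of that tuple, and put $\tau=(\Gamma-1)\Gamma^{j-1}$. For $|t|\le\tau$, the vector $z=x+te_k$ satisfies $1\le\|z\|\le\Gamma^j$. For $t=\pm\tau$ we have $\|z\|\ge\tau\ge2L^2\|x\|$, so
$$t\langle Az,e_k\rangle=\langle Az,z\rangle-\langle Az,x\rangle\ge\|z\|^{p-1}\Big(\frac{\|z\|}L-L\|x\|\Big)\ge\frac{\tau^p}{2L}\ge2L\tau .$$
Thus $\langle Az,e_k\rangle$ takes every value in $[-2L,2L]$, including $L\gamma_j$.

*Step 2: stabilization.* The functions $\alpha$ and $\beta$ are bounded. By Ramsey's theorem, there is an infinite set $I\subset\mathbb N$ such that, for each $j\le N$, both functions oscillate by at most $\omega$ on the $j$-tuples from $I$. Let $\alpha_j,\beta_j$ be their values at one such tuple. Then $|\alpha_1|\le\Gamma$ and $|\beta_1|\le L\Gamma^{p-1}$.

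Given $k_1<\dots<k_N$ in $I$, write
$$y_n=x(k_1,\dots,k_n)\quad(n\ge1),\qquad\tilde y_n=x(k_2,\dots,k_n)\quad(n\ge2).$$
Since $x(\mathbf k,k)\rightharpoonup x(\mathbf k)$ as $k\to\infty$, condition (b) lets us choose the $k_n$ successively so that, for all $i<n$,
$$|\langle Ay_n-Ay_{n-1},e_{k_i}\rangle|\le2\omega\quad(n\ge2),\qquad|\langle A\tilde y_n-A\tilde y_{n-1},e_{k_i}\rangle|\le2\omega\quad(n\ge3).$$
Summing these increments gives
$$\langle Ay_n,e_{k_j}\rangle=\beta_j+O(\omega)\quad(1\le j\le n),\qquad\langle A\tilde y_n,e_{k_j}\rangle=\beta_{j-1}+O(\omega)\quad(2\le j\le n). \tag{3.6}$$
It also gives $|\langle A\tilde y_n,e_{k_1}\rangle|\le\|Ax(k_2)\|+O(\omega)\le L\Gamma^{p-1}+O(\omega)$.

*Step 3: comparison with the shifted vector.* The vector $y_n-\tilde y_n$ is supported on $k_1,\dots,k_n$. Its coordinate at $k_1$ has modulus at most $\Gamma$, and its coordinate at $k_j$, $j\ge2$, is $\alpha_j-\alpha_{j-1}+O(\omega)$. Hence $\langle Ay_n-A\tilde y_n,y_n-\tilde y_n\rangle\ge0$ implies
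$$\sum_{j=2}^n(\alpha_j-\alpha_{j-1})(\beta_j-\beta_{j-1})\ge-2L\Gamma^p+O(\omega),\qquad2\le n\le N .$$
By (3.5), one of the two factors is a negative constant, namely $-1/N$ or $-L/N$. The sum therefore telescopes. For all $n\le N$, we obtain $\beta_n\le CN+O(\omega)$ if $p>2q$, and $\alpha_n\le CN+O(\omega)$ if $p'>2q'$.

The quantity prescribed in (3.5) lies in $[1,2L]$, so in both cases
$$\langle Ay_N,y_N\rangle=\sum_{n=1}^N\alpha_n\beta_n+O(\omega)\le CN^2+O(\omega). \tag{3.7}$$

- If $p>2q$, then $\|y_N\|\ge N^{1/q}$, and (a) gives $\langle Ay_N,y_N\rangle\ge cN^{p/q}$.
- If $p'>2q'$, then (3.6) gives $\|Ay_N\|\ge\frac12N^{1/q'}$ for small $\omega$. By (a), $\langle Ay_N,y_N\rangle\ge L^{-1-p'}\|Ay_N\|^{p'}\ge cN^{p'/q'}$.

In both cases the exponent exceeds $2$. Choosing first $N$ large and then $\omega$ small, we contradict (3.7). □

The operators we wish to exclude need not satisfy condition (a). On $\ell_p(\ell_q)$, we use its failure in one block after another.

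**Lemma 3.3.** *Suppose that $(p,q)$ is not admissible, and let $Y=\ell_p(\ell_q)$. Let $T:B_{4R}(\bar x)\to Y^*$ be monotone, Ky Fan hemicontinuous and bounded, where $R>0$. For all $\varepsilon>0$ and $m_0\in\mathbb N$, there is a vector $z$, supported on finitely many blocks $Y_m$ with $m>m_0$, such that*
$$\|z\|=R/2\quad\text{and}\quad0\le\langle T(\bar x+z)-T\bar x,z\rangle\le\varepsilon .$$

*Proof.* Replacing $T$ by $x\mapsto T(\bar x+Rx)-T\bar x$, we may assume that $\bar x=0$, $R=1$, $T0=0$ and $\|Tx\|\le M$ on $B_4(0)$. Let $L\ge1$, take $\Lambda$ and $\omega$ from Lemma 3.2, and choose $r>0$ with $r\Lambda\le1/2$ and $rL\Lambda^p\le\omega$.

We claim that, for each $x\in B_{1/2}(0)$ and each $m$, there is $u\in Y_m$ with $r\le\|u\|\le1/2$ such that
$$\langle T(x+u),u\rangle<L^{-1}\|u\|^p\quad\text{or}\quad\big\|T(x+u)|_{Y_m}\big\|>L\|u\|^{p-1}. \tag{3.8}$$
Suppose not, and define $Au=r^{1-p}T(x+ru)|_{Y_m}$ on $S\subset Y_m$. This operator is monotone, it is demicontinuous by Remark 2.1(a), and it satisfies condition (a) of Lemma 3.2. Let $u_k\rightharpoonup u$ with $u_k,u\in S$, and let $w\in Y_m$ have norm $3$. Since $x+ru\pm w\in B_4(0)$, (2.1) gives
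$$\limsup|\langle Au_k-Au,w\rangle|\le r\limsup\langle Au_k,u_k-u\rangle\le2rL\Lambda^p\le\omega\|w\|.$$
So condition (b) holds as well, contrary to Lemma 3.2. This proves the claim.

We now construct vectors $x_j=x_{j-1}+u_j$ and $V_j=V_{j-1}+v_j$, starting from $x_0=V_0=0$. Here $u_j,v_j\in Y_{m_j}$, $\|v_j\|\le\|u_j\|$ and $m_0<m_1<m_2<\cdots$. In particular, $\|V_j\|\le\|x_j\|$.

Suppose that $\|x_{j-1}\|<1/2$. The vectors given by the claim at $x_{j-1}$ tend weakly to $0$ as $m\to\infty$. Apply (2.1) to them, with $w=3x_{j-1}$ and with $w=3V_{j-1}$. We find $m_j>m_{j-1}$ and a vector $u_j\in Y_{m_j}$ as in the claim such that, with $d_j=\langle Tx_j,u_j\rangle$,
$$|\langle Tx_j-Tx_{j-1},w\rangle|\le\tfrac13\big(d_j+2^{-j}L^{-1}\big)\quad\text{for }w\in\{x_{j-1},V_{j-1}\}. \tag{3.9}$$
If the first alternative in (3.8) holds, let $v_j=0$. Otherwise choose $v_j\in Y_{m_j}$ with $\|v_j\|=\|u_j\|$ and $\langle Tx_j,v_j\rangle=\|Tx_j|_{Y_{m_j}}\|\,\|u_j\|$. In both cases, $g_j=\langle Tx_j,v_j\rangle$ satisfies
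$$d_j\le L^{-1}\|u_j\|^p+g_j,\qquad g_j\ge L\|v_j\|^p. \tag{3.10}$$

Since $\|x_j\|^p\ge jr^p$, we reach a first index $n$ with $\|x_n\|\ge1/2$, and then $\|x_n\|\le1$. Put
$$g=\sum_{j=1}^ng_j,\qquad\sigma=\sum_{j=1}^n\big(d_j+2^{-j}L^{-1}\big).$$
By (3.10), $\sigma\le g+2/L$ and $\|V_n\|\le\min\{1,(g/L)^{1/p}\}$. Summing the increments of $\langle Tx_j,x_j\rangle$ and of $\langle Tx_j,V_j\rangle$, and using (3.9), we obtain
$$\langle Tx_n,x_n\rangle\le\tfrac43\sigma,\qquad g-\tfrac13\sigma\le\langle Tx_n,V_n\rangle\le M\|V_n\|.$$
The second relation gives $g\le L^{-1}+2M\|V_n\|$. Hence $g\le1+2M$, and then
$$g\le\frac1L+2M\Big(\frac{1+2M}L\Big)^{1/p}.$$
As $M$ does not depend on $L$, we have $\langle Tx_n,x_n\rangle\le\varepsilon$ if $L$ was chosen large enough.

Finally, take $z=tx_n$ with $0<t\le1$ and $\|z\|=1/2$. By monotonicity, $0\le\langle Tz,z\rangle\le t\langle Tx_n,x_n\rangle\le\varepsilon$. □

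**Theorem 3.2.** *Let $X$ be a Banach space containing an isomorphic copy of $\ell_p(\ell_q)$, where $(p,q)$ is not admissible. Let $K\subset X$ be closed and convex with nonempty interior, and let $T:K\to X^*$ be monotone and Ky Fan hemicontinuous.*

(i) *For every interior point $\bar x$ of $K$, there is a sequence $x_k\rightharpoonup\bar x$ in $K$ with $\inf\|x_k-\bar x\|>0$ and $\langle Tx_k,x_k-\bar x\rangle\to0$. In particular, $T$ is not of class $(S_+)$.*

(ii) *If $K=X$, there is a sequence with $\|x_k\|\to\infty$ and $\sup\langle Tx_k,x_k\rangle<\infty$. In particular, $T$ is not coercive.*

*Proof.* By Remark 2.1(b), we may assume that $X=\ell_p(\ell_q)$.

(i) By Lemma 2.1(a), $T$ is bounded on some ball $B_{4R}(\bar x)\subset K$. Lemma 3.3, with $\varepsilon=1/k$ and $m_0=k$, gives a weakly null sequence $(z_k)$ with $\|z_k\|=R/2$. Since $\langle T\bar x,z_k\rangle\to0$, the points $x_k=\bar x+z_k$ have the required properties.

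(ii) Let $\rho(x)$ be the supremum of the numbers $\rho\in(0,1]$ for which $T$ is bounded on $B_\rho(x)$. This function is positive and $1$-Lipschitz.

Start from $x_0=0$, and suppose that $x_k$ is supported on finitely many blocks. As in (i), there is a weakly null sequence $(z_l)$, each term supported on finitely many later blocks, with
$$\|z_l\|=\rho(x_k)/16,\qquad\langle T(x_k+z_l),z_l\rangle\to0 .$$
By (2.1), $\langle T(x_k+z_l),x_k\rangle\to\langle Tx_k,x_k\rangle$. We can therefore choose $x_{k+1}=x_k+z_l$ with
$$\langle Tx_{k+1},x_{k+1}\rangle\le\langle Tx_k,x_k\rangle+2^{-k}.$$
Then $\langle Tx_n,x_n\rangle\le2$ and $\|x_n\|^p=\sum_{k<n}(\rho(x_k)/16)^p$ for all $n$. If this series converged, $(x_n)$ would converge in norm to a point $x$ with $\rho(x)=\lim\rho(x_n)=0$, which is impossible. Hence $\|x_n\|\to\infty$. □

We can now answer the question of the introduction.

**Theorem 3.3.** *Let $1<p<\infty$, and let $\Omega\subset\mathbb R^d$ be nonempty and open. Let $X$ be $L^p(\Omega)$, $W^{1,p}(\Omega)$ or $W_0^{1,p}(\Omega)$, with any equivalent norm, and let $K\subset X$ be closed and convex with nonempty interior. The following are equivalent:*

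(i) *$4/3\le p\le4$;*

(ii) *there is a weakly sequentially continuous, Ky Fan hemicontinuous operator $X\to X^*$ satisfying the $p$-duality estimates;*

(iii) *there is a monotone Ky Fan hemicontinuous operator $K\to X^*$ of class $(S_+)$;*

(iv) *there is a monotone Ky Fan hemicontinuous coercive operator $X\to X^*$.*

*Proof.* The spaces $L^p(\Omega)$ and $L^p(\Omega)^{d+1}$ are isomorphic to $L^p(0,1)$, and the Sobolev spaces embed into $L^p(\Omega)^{d+1}$ by $u\mapsto(u,\nabla u)$. Thus (i) implies (ii), by Theorem 3.1, Lemma 2.1(c) and Remark 2.1(b). Clearly (ii) implies (iii) and (iv).

By Theorem 3.2, each of (iii) and (iv) implies (i), provided that $X$ contains $\ell_p(\ell_2)$. Let $Q$ be a compact interval, and consider the Rademacher systems of infinitely many disjoint subintervals of $Q$. By Khintchine's inequality, they span a copy of $\ell_p(\ell_2)$ in
$$Z=\Big\{g\in L^p(Q):\int_Qg=0\Big\}.$$
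This settles the case of $L^p(\Omega)$. For the Sobolev spaces, choose $Q$ and a nonzero $\varphi\in C_c^\infty(\mathbb R^{d-1})$ with $Q\times\operatorname{supp}\varphi\subset\Omega$, omitting $\varphi$ if $d=1$. With $g$ extended by zero, the map
$$g\mapsto\varphi(t_2,\dots,t_d)\int_{-\infty}^{t_1}g$$
embeds $Z$ into $W_0^{1,p}(\Omega)$. □

**Corollary 3.1.** *Let $K$ be a closed convex set with nonempty interior in a Banach space $X$.*

(a) *If $X=\ell_p(\ell_q)$, then each of the statements (iii) and (iv) of Theorem 3.3 holds if and only if $p\le2q$ and $p'\le2q'$.*

(b) *If $X$ is a closed subspace of $L^p(0,1)$ and $4<p<\infty$, then each of them holds if and only if $X$ embeds into $\ell_p\oplus\ell_2$.*

*Proof.* Part (a) follows from Theorems 3.1 and 3.2.

For (b), the operator $(x,y)\mapsto\big((|x_j|^{p-2}x_j)_j,\,y\big)$ on $\ell_p\oplus\ell_2$ is monotone, Ky Fan hemicontinuous, coercive and of class $(S_+)$. These properties pass to subspaces by Remark 2.1(b). If $X$ does not embed into $\ell_p\oplus\ell_2$, then it contains $\ell_p(\ell_2)$ by Lemma 2.1(d), and Theorem 3.2 applies. □

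**Remark 3.2.** (a) Theorem 3.2 also excludes $L^1(0,1)$ and $L^\infty(0,1)$, since both contain an isomorphic copy of $L^{5/4}(0,1)$.

(b) On $L^p(0,1)$, $1<p<\infty$, any two of the three properties in Theorem 3.3(iii) are compatible. This is shown by the zero operator, the duality mapping and the operator of Theorem 3.1.

(c) The same interval appears in Hilbert space. A monotone Ky Fan hemicontinuous operator $T:\ell_2\to\ell_2$ with
$$\langle Tx,x\rangle\ge c\|x\|^p\quad\text{and}\quad\|Tx\|\le C\|x\|^{p-1}\quad\text{for large }\|x\|,$$
where $c,C>0$, exists if and only if $4/3\le p\le4$. Existence follows from Lemma 3.1. For the converse, apply Lemma 3.2 to $u\mapsto r^{1-p}T(ru)$ with $r$ large. Demicontinuity and condition (b) hold by Remark 2.1(a).

**Example 3.1.** Let $X=L^p(0,1)$ with $4/3\le p\le4$. For $x=\sum x_jh_j$, put $S_j=(\sum_{i\le j}x_i^2h_i^2)^{1/2}$. The operator of Theorem 3.1 is given by
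$$\langle Tx,h_j\rangle=\frac1{x_j}\int_0^1\big(S_j^p-S_{j-1}^p\big),$$
with the value $0$ when $x_j=0$. At the endpoint $p=4$ it is a cubic polynomial:
$$\langle Tx,y\rangle=\sum_jx_jy_j\int_0^1h_j^2\big(S_j^2+S_{j-1}^2\big).$$

The corresponding bifunction (1.2) is Ky Fan hemicontinuous and affine in $y$, and $\Psi(x,0)<0$ for $x\ne0$. It can therefore serve as the regularizing term in [4, Theorem 3.5]. The coercivity hypothesis of that theorem holds, with $\mu=\|\cdot\|$ and $z=0$, whenever $0\in K$ and $\Phi(x,0)\le0$ for large $\|x\|$.

Regularization by $T$ is also stable under weakly convergent data. Let $A:X\to X^*$ be monotone and weakly sequentially continuous, and let $\varepsilon>0$. Then $A+\varepsilon T$ is demicontinuous, strictly monotone and coercive, hence bijective by the Browder–Minty theorem. If $f_k\rightharpoonup f$, the solutions of $Ax_k+\varepsilon Tx_k=f_k$ are bounded, and each weak subsequential limit solves $Ax+\varepsilon Tx=f$. Hence $x_k\rightharpoonup(A+\varepsilon T)^{-1}f$. For the duality mapping and $p\ne2$, this fails already when $A=0$, since its inverse is a duality mapping of $L^{p'}(0,1)$.

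We close by relating these results to earlier work.

**Remark 3.3.** The results of [6, 7, 8] rule out duality mappings and the $3$-Laplacian. Outside $[4/3,4]$, Theorem 3.2 rules out every monotone operator of class $(S_+)$, even on an arbitrarily small ball. Inside the interval, the failure belongs to those particular operators and not to the space. For instance, the space $W_0^{1,3}(0,1)$ of Steck's example carries a Ky Fan hemicontinuous operator that satisfies the $3$-duality estimates, as the negative $3$-Laplacian does. We have not obtained an analogue of Corollary 3.1(b) for $1<p<4/3$.

## References

[1] K. Fan, A minimax inequality and applications, In: O. Shisha (ed.), Inequalities III, pp. 103–113, Academic Press, New York, 1972.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994), 123–145.

[3] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Nat. Acad. Sci. U.S.A. 56 (1966), 1080–1086.

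[4] O. Chadli, A Tikhonov-type regularization for Brézis pseudomonotone equilibrium problems in Banach spaces, J. Appl. Numer. Optim. 3 (2021), 285–295.

[5] A. Maugeri, F. Raciti, On existence theorems for monotone and nonmonotone variational inequalities, J. Convex Anal. 16 (2009), 899–911.

[6] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[7] N.J. Kalton, M-ideals of compact operators, Illinois J. Math. 37 (1993), 147–169.

[8] D. Steck, Brezis pseudomonotonicity is strictly weaker than Ky-Fan hemicontinuity, J. Optim. Theory Appl. 181 (2019), 318–323.

[9] M. Bogdan, Fan-hemicontinuity for the gradient of the norm in Hilbert space, Math. Slovaca (2022), DOI: 10.1515/ms-2022-0107.

[10] T. Itoh, K. Abe, Hamiltonian-conserving discrete canonical equations based on variational difference quotients, J. Comput. Phys. 76 (1988), 85–102.

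[11] A.M. Garsia, Martingale Inequalities: Seminar Notes on Recent Progress, W.A. Benjamin, Reading, 1973.

[12] A. Brunel, L. Sucheston, On B-convex Banach spaces, Math. Systems Theory 7 (1974), 294–299.

[13] R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969), 397–407.

[14] M.M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941), 504–507.

[15] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II: Function Spaces, Springer, Berlin, 1979.

[16] R. Haydon, E. Odell, Th. Schlumprecht, Small subspaces of $L_p$, Ann. of Math. 173 (2011), 169–209.
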